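# Locally Filtered Hamiltonian Monte Carlo: High-Accuracy Sampling in $\tilde O(\sqrt\kappa\,d^{1/4})$ Queries from a Cold Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Shen and Tian [LST20] proved that Metropolized Hamiltonian Monte Carlo (HMC), started from a Gaussian at the mode, samples a logconcave density on $\mathbb R^d$ with condition number $\kappa$ in $\tilde O(\kappa d)$ iterations. Under the same assumptions, with the same oracle and start, we reach total variation error $\epsilon$ using $O(\sqrt\kappa\,d^{1/4}\log^9(e\kappa d/\epsilon))$ queries on every run. The rate $\sqrt\kappa\,d^{1/4}$ was previously known from a warm start. From a cold start, the best high-accuracy rates in the literature were $\kappa^{2/3}d^{1/3}$, $\kappa^{6/7}d^{1/4}$ and $\kappa d^{1/5}$. Our algorithm is leapfrog HMC with a filter that acts on individual velocity updates in place of the Metropolis test. The filter uses $O(1)$ expected gradients per step and raises relative entropy only negligibly, even far from equilibrium. Acceleration follows from a second-difference inequality for Wasserstein distance, iterated along a random walk in the time index.

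## 1 Introduction

Logconcave sampling is a basic subroutine in Bayesian inference, numerical integration and randomized algorithms. Its standard benchmark is a density $\pi^*\propto e^{-f}$ on $\mathbb R^d$, where $f$ is $L$-smooth and $\mu$-strongly convex. An algorithm may query $f$ and $\nabla f$, and its cost is measured in terms of $d$, the condition number $\kappa=L/\mu$, and the total variation error $\epsilon$.

This paper concerns guarantees with two further properties. They are *high-accuracy*, meaning polylogarithmic in $1/\epsilon$. They also hold from the *cold start* $\mathcal N(x^*,L^{-1}I_d)$, where $x^*$ minimizes $f$. The density of this start relative to $\pi^*$ can be as large as $\kappa^{d/2}$. The main theorem of [LST20] has both properties and costs $\tilde O(\kappa d)$, where $\tilde O$ hides logarithmic factors.

### 1.1 Previous work

The chain in [LST20] takes one leapfrog step per iteration and coincides with the Metropolis-adjusted Langevin algorithm (MALA). Its minimax mixing time from a warm start is $\tilde\Theta(\kappa\sqrt d)$ [WSC22], and some exponentially warm starts require $\tilde\Omega(\kappa d)$ iterations [LST21b]. Longer randomized trajectories give Metropolized HMC a $\sqrt\kappa$ dependence from a warm start when the Hessian is Lipschitz. Without that assumption, a fixed step size can force order $\kappa^{2/3}$ gradients, up to logarithms [BR26].

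Other algorithms do better, as Table 1 shows. Many use the proximal augmentation of [LST21a]. The closest to ours are the proximal bouncy particle sampler [CCLZ26a] and reflected proximal dynamics [YGC26]. Both use $\tilde O(\sqrt\kappa\,d^{1/4})$ expected queries when the initial $\chi^2$ divergence is bounded. The end-to-end bound of [YGC26], which includes producing such a start, is $\tilde O(\kappa^{6/7}d^{1/4})$. This leaves the following question.

**Question 1.1.** *Can the accelerated warm-start rate be attained from a cold start?*

| Algorithm | Queries | Start |
|---|---|---|
| Metropolized HMC [LST20] | $\kappa d$ | cold |
| Warm-started MALA, proximal sampler [AC24, FYC23] | $\kappa\sqrt d$ | cold |
| Exact diffusion simulation [CCRZ26] | $\kappa^{2/3}d^{1/3}$ | cold |
| Reflected proximal dynamics with warm-up [YGC26] | $\kappa^{6/7}d^{1/4}$ | cold |
| Gaussian cloud sampler [CCLZ26b] | $\kappa d^{1/5}$ | cold |
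| High-order noisy sampler, any fixed $\nu>0$ [Ope26, GYH+26] | $\kappa(d+\kappa+1/\epsilon)^\nu$ | cold |
| Proximal bouncy and reflected dynamics [CCLZ26a, YGC26] | $\sqrt\kappa\,d^{1/4}$ | warm |
| **This paper** | $\sqrt\kappa\,d^{1/4}$ | **cold** |

*Table 1: Query bounds in total variation, omitting logarithmic factors. All rows except the one involving $\nu$ are high-accuracy.*

### 1.2 Our contribution

We answer Question 1.1 affirmatively in Theorem 4.4. Each query is accompanied by $O(d)$ arithmetic operations, and no higher derivatives of $f$ are assumed to exist. The exponent of $\kappa$ is optimal for $\kappa\le d^2$, since Gaussian targets already require $\tilde\Omega(\min\{\sqrt\kappa,d\})$ queries [CdDP+23].

Up to logarithms, our bound dominates the first four rows of Table 1. It improves on $\kappa d^{1/5}$ when $\kappa>d^{1/10}$, and on the subpolynomial bound, at every accuracy, when $\kappa\ge\sqrt d$. Those two methods can be faster for smaller $\kappa$. General logconcave samplers with rounding are faster when $\kappa$ is a large power of $d$. Our theorem concerns a modified HMC algorithm; the lower bounds above rule out such a mixing guarantee for the usual Metropolis filter.

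#### 1.2.1 Entropy along filtered trajectories

As in [CCLZ26a, YGC26], a velocity update is a half rotation in a nearly Gaussian conditional distribution. We follow a harmonic flow, as in [BGKR20], and apply the remaining force $\delta$ through small random kicks, in the spirit of [MRZ22].

Kicks of exponential length at rate $1+\langle\delta,p\rangle$, where $p$ is an auxiliary momentum, balance the flow exactly. At equilibrium $\langle\delta,p\rangle$ is small. From a cold start it may be of order $\pm\sqrt d$, so this rate is unusable.

We therefore clip the rate smoothly. The clipped process is not exactly invariant, but where clipping matters, it dissipates on average. Section 3 proves this using a work identity of Jarzynski's type [Jar97].

#### 1.2.2 Mixing time analysis

**Second differences.** Lu [Lu26] and Mitra, Srinivasan, Wang and Wibisono [MSWW26] obtain accelerated entropy decay for ideal dynamics by differentiating Wasserstein distance twice. We prove a discrete inequality of this kind for the implemented chain. The filter can put negative weight on a reference gradient, which obstructs the use of convexity. We overcome this by drawing the reference point from a law dominated by that of the points carrying positive weight.

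**A random walk in time.** We iterate the inequality along a simple random walk in the time index. Either the velocity holds much of the entropy, which refreshment removes, or about $\sqrt m$ leapfrog steps imitate $m$ diffusive steps. This is a Wasserstein analogue of Carne's formula [Car85].

**High accuracy.** These estimates have a small additive error. We remove it using the boosting argument of [LST20].

### 1.3 Discussion

Two questions are left open by our analysis.

**Question 1.2.** *Can the filter be combined with Gaussian smoothing to lower the exponent of $d$ while keeping high accuracy and the cold start?*

**Question 1.3.** *Is there an exactly invariant chain with the same guarantee?*

## 2 Preliminaries

### 2.1 Notation

Rescale so that $L=1$ and $\mu=1/\kappa$. Write $g=\nabla f$ and $\gamma=\mathcal N(0,I_d)$, and let $|\cdot|$ be the Euclidean norm. As in [LST20], $x^*$ is known. A law $\rho$ is *$\beta$-warm* for $\nu$ if $d\rho/d\nu\le\beta$. We write $W_2$ for Wasserstein distance and $I(\rho\|\nu)=\mathbb E_\rho|\nabla\log(d\rho/d\nu)|^2$.

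**Fact 2.1** (see [BGL14, Vil09]). *Let $\nu$ be $m$-strongly logconcave.*

1. *For every $\rho$, we have $mW_2^2(\rho,\nu)\le2\,\mathrm{KL}(\rho\|\nu)\le I(\rho\|\nu)/m$.*
2. *We have $\mathrm{Var}_\nu\varphi\le\mathbb E_\nu|\nabla\varphi|^2/m$. If $\varphi$ is $1$-Lipschitz, then $\nu(|\varphi-\mathbb E_\nu\varphi|>t)\le2e^{-mt^2/2}$.*
3. *(HWI.) If $\nu$ has a smooth positive density, then $\mathrm{KL}(\rho\|\nu)\le\mathrm{KL}(\sigma\|\nu)+W_2(\rho,\sigma)\sqrt{I(\rho\|\nu)}$.*
4. *The law $\nu*\mathcal N(0,tI_d)$ is $(m^{-1}+t)^{-1}$-strongly logconcave.*

Fix $\epsilon\in(0,1)$ and a sufficiently large absolute constant $C_0$. Set
$$\Lambda=\lceil C_0\log(e\kappa d/\epsilon)\rceil,\qquad R=\Lambda^6\sqrt d,\qquad h=\Lambda^{-4}d^{-1/4},$$
$$J=\lceil\log_2(32\kappa/h^2)\rceil,\qquad N=3\lceil\sqrt{2^J\Lambda}\rceil.$$
Note that $h^2R=\Lambda^{-2}$. Constants in $O(\cdot)$ are absolute and independent of $C_0$.

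We write $\mathrm{negl}$ for a quantity bounded by $(\kappa d\Lambda/\epsilon)^Ce^{-\Lambda/C}$, with $C$ absolute and independent of $C_0$. Such bounds survive taking roots and multiplying by fixed polynomials in $\kappa d\Lambda/\epsilon$. For large $C_0$, they are smaller than any fixed inverse polynomial.

Define the joint law
$$\Pi(dy,dv)\propto e^{-f(y+hv)-|v|^2/2}\,dy\,dv.$$
Under $\Pi$, the vectors $y+hv\sim\pi^*$ and $v\sim\gamma$ are independent. Hence the involution
$$\iota(y,v)=(y+2hv,-v)$$
preserves $\Pi$. The $y$-marginal $\pi_h=\pi^**\mathcal N(0,h^2I_d)$ is $(2\kappa)^{-1}$-strongly logconcave. The conditional law $\nu_y$ of $v$ given $y$ is $1$-strongly logconcave.

Let $P(y,\cdot)$ be the law of $y+2hv$ for $v\sim\nu_y$. This kernel is reversible for $\pi_h$. We abbreviate $\mathsf H(\rho)=\mathrm{KL}(\rho\|\pi_h)$.

### 2.2 Algorithm

For a position $y$, put $\hat y=y-h^2g(y)$ and
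$$F_y(u)=f(\hat y+hu)-h\langle g(y),u\rangle,\qquad \nabla F_y(u)=h\big(g(\hat y+hu)-g(y)\big).\tag{1}$$
If $v\sim\nu_y$, then $u=v+hg(y)$ has law $\bar\nu_y\propto e^{-|u|^2/2-F_y(u)}$.

To define the clipping function $\chi$, set $\theta=1/2000$, $s=\theta/\Lambda$, and
$$\psi(a)=s\log(1+e^{(a-\theta)/s}),\qquad \omega(a)=\psi(a)-\psi(-a),\qquad \chi(a)=a-\omega(a).$$
Both $\omega$ and $\chi$ are odd and increasing, and $|\chi|\le\theta$. All random draws below are independent.

**Algorithm 1: Locally filtered HMC.**

1. Draw $x_0\sim\mathcal N(x^*,I_d)$ and $\xi\sim\gamma$. Set $y\gets x_0+h\xi$.
2. Repeat $\Lambda^4$ times:
   - Draw $K$ uniformly from $\{0,\dots,N-1\}$ and set $v\gets\texttt{Refresh}(y)$.
   - Repeat $K$ times: set $y\gets y+2hv$, then $v\gets\texttt{Turn}(y,-v)$.
   - Set $y\gets y+2h\,\texttt{Refresh}(y)$.
3. Return $y+h\,\texttt{Refresh}(y)$.

**Algorithm 2: $\texttt{Refresh}(y)$.**

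1. Draw $u_0\sim\gamma$.
2. For $i=1,\dots,\Lambda$, draw $u_i\sim\gamma$ and return $u_i-hg(y)$ with probability $\min\{1,\frac12e^{F_y(u_0)-F_y(u_i)}\}$.
3. If nothing was returned, return $0$.

**Algorithm 3: $\texttt{Turn}(y,v)$.**

1. Draw $\alpha$ uniformly from $[0.4,0.6]$ and $z\sim\gamma$. Set $r_1=\sqrt{1-\alpha}$ and $r_2=\sqrt\alpha$.
2. Set $u=v+hg(y)$, $w_1=r_1u-r_2z$ and $w_2=r_2u+r_1z$.
3. Set $w_1'\gets\texttt{Rotate}(G_1,w_1)$, where $G_1(w)=F_y(r_1w+r_2w_2)$.
4. Set $w_2'\gets\texttt{Rotate}(G_2,w_2)$, where $G_2(w)=F_y(r_1w_1'+r_2w)$.
5. Return $r_1w_1'+r_2w_2'-hg(y)$.

**Algorithm 4: $\texttt{Rotate}(G,w)$.**

1. Draw $p,\xi\sim\gamma$ and set $b=\nabla G(\xi)$.
2. For $t\in[0,\pi]$, follow the explicit flow $\dot w=p$, $\dot p=-w-b$. Write $\delta=\nabla G(w)-b$ and $a=\langle\delta,p\rangle$.
3. At each ring of a rate-$2$ Poisson clock, draw $\ell\sim\mathrm{Exp}(1)$. With probability $(1+\chi(a))/2$, perform the *kick* $p\gets p-\ell\delta$.
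4. Return $w$ at time $\pi$.

If $F_y$ were constant, the two velocity updates in Algorithm 1 would be $\xi-hg(y)$, with $\xi\sim\gamma$, and $v-2hg(y)$. These are the leapfrog updates with step size $2h$. A call to $\texttt{Turn}$ uses three gradients, plus one for each of its $\mathrm{Poisson}(4\pi)$ rings. We write $\mathcal T$ for the kernel on $y$ given by one repetition of step 2 of Algorithm 1.

Algorithm 2 is a variant of the approximate rejection sampler in [FYC23]. Its guarantee is proved in Appendix A.

**Lemma 2.2.** *Suppose $|g(y)|\le10R$. Then $|\nabla F_y(u)|\le h^2(|u|+R)$ and $W_2(\gamma,\bar\nu_y)\le1$. The law of $\texttt{Refresh}(y)$ is within $\mathrm{negl}$ of $\nu_y$ in total variation.*

## 3 Entropy along filtered trajectories

In this section we show that trajectories nearly preserve warmness and raise entropy only negligibly. Define
$$\Omega=\{(y,v):|v|\le5R,\ |g(y+hv)|\le5R\}.$$
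This set is invariant under $\iota$, and $|g(y)|\le10R$ on it. Its measure is controlled by the sub-Gaussian form [Neg22] of the gradient concentration in [LST20].

**Lemma 3.1.** $\Pi(\Omega^c)\le e^{-6R^2}$.

*Proof.* Smoothness gives $f(x-z)\le f(x)-\langle g(x),z\rangle+|z|^2/2$. Exponentiating and integrating in $x$ gives $\mathbb E_{\pi^*}e^{\langle g,z\rangle}\le e^{|z|^2/2}$. Averaging over $z\sim\mathcal N(0,I_d/2)$ yields $\mathbb E_{\pi^*}e^{|g|^2/4}\le2^{d/2}$. Also $\mathbb E_\gamma e^{|v|^2/4}=2^{d/2}$. Thus $\Pi(\Omega^c)\le2^{1+d/2}e^{-25R^2/4}\le e^{-6R^2}$. ∎

A call to $\texttt{Turn}$ is *regular* if its five Gaussian vectors have norm at most $R$ and the sum of all lengths $\ell$ drawn is at most $\Lambda$. The *free value* of a variable is the value obtained from the same draws with $F_y$ replaced by $0$. Let
$$\mathsf D=2|b_1|+2|b_2|+\sum_{\text{kicks}}\ell|\delta|,$$
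where $b_j$ is the reference vector in stage $j$. By linearity of the flow, $w$, $p$ and the arguments of $\nabla F_y$ stay within $\mathsf D$ of their free values. Appendix A proves the following estimates.

**Lemma 3.2.** *A call with input in $\Omega$ is regular with probability $1-\mathrm{negl}$, and $\|\mathsf D\|_{L^4}=O(\Lambda^{-2})$. Until regularity is violated, the running value of $\mathsf D$ is $O(1/\Lambda)$, and $|\delta|=O(\Lambda^{-2})$ and $|p|=O(R)$.*

Define the *work* of a call to $\texttt{Rotate}$ by
$$\mathcal W=\int_0^\pi\omega(a_t)\,dt-\sum_{\text{kicks }i}\int_0^{\ell_i}\omega(a_i-r|\delta_i|^2)\,dr,\tag{2}$$
where $a_i,\delta_i$ are the values just before kick $i$. The work of $\texttt{Turn}$ is the sum over its two stages.

**Theorem 3.3** (Work bounds). *Let $v^+=\texttt{Turn}(y,v)$ have work $\mathcal W$. For every $y$ and measurable $\varphi\ge0$,*
$$\int\mathbb E[e^{-\mathcal W}\varphi(v^+)]\,\nu_y(dv)=\int\varphi\,d\nu_y.\tag{3}$$
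*For every $(y,v)\in\Omega$,*
$$\mathbb E[e^{\mathcal W/R}\mathbf 1_{\mathrm{regular}}]\le1+\mathrm{negl}.\tag{4}$$

*Proof.* For (3), consider one stage with $b$ fixed. Put $H(w,p)=\frac12|w|^2+\frac12|p|^2+G(w)$ and $\lambda=1+\chi$. Along the flow, $\dot H=a_t$. Kick $i$ changes $H$ by $-\int_0^{\ell_i}(a_i-r|\delta_i|^2)\,dr$.

Call the times and lengths of the performed kicks the *schedule*. For a fixed schedule, the map from the initial to the final value of $(w,p)$ is a composition of rotations, translations and shears. It is therefore a volume-preserving bijection. Given the initial state, the schedule has density
$$q=\exp\Big(-\int_0^\pi\lambda(a_t)\,dt\Big)\prod_i\lambda(a_i)e^{-\ell_i}.$$

Given the final state, we can instead generate a schedule backward. Reverse the flow and choose kick times at unit rate. At each such time, move $p$ in the direction $+\delta$ and stop with hazard rate $\lambda(\langle\delta,p\rangle)\ge1-\theta$. The resulting probability density is
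$$\tilde q=e^{-\pi}\prod_i\lambda(a_i)\exp\Big(-\int_0^{\ell_i}\lambda(a_i-r|\delta_i|^2)\,dr\Big).$$
Since $a-\chi(a)=\omega(a)$, these formulas give
$$e^{-H_{\rm initial}}\,q\,e^{-\mathcal W}=e^{-H_{\rm final}}\,\tilde q.$$
Change variables to the final state and integrate out the schedule. This shows that the stage, weighted by $e^{-\mathcal W}$, preserves $e^{-H}$.

If $v\sim\nu_y$, then, given $\alpha$, the pair $(w_1,w_2)$ has density proportional to
$$\exp\big(-\tfrac12|w_1|^2-\tfrac12|w_2|^2-F_y(r_1w_1+r_2w_2)\big).$$
Each weighted stage preserves one conditional of this law. This proves (3).

For (4), let $\bar\omega(a)=\psi(a)+\psi(-a)$. Since $0\le\psi'\le\psi/s$, we have
$$|\omega'|,\ |\bar\omega'|\le\bar\omega/s,\qquad |\omega(a)|\le\bar\omega(a)\le|a|+2s.\tag{5}$$
We also have the dissipation bound
$$\chi(a)\omega(a)\ge\tfrac\theta4\bar\omega(a)-e^{-\Lambda/2}.\tag{6}$$
Indeed, the left side is nonnegative. If $|a|\le\theta/2$, then $\bar\omega(a)\le2se^{-\Lambda/2}$. Otherwise $|\chi(a)|\ge\theta/4$ and $|\omega(a)|\ge\bar\omega(a)-2se^{-\Lambda}$.

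Kill the process when regularity is first violated. Before then, Lemma 3.2 gives $\bar\omega(a)/R=O(\Lambda^{-2})$, and $r|\delta|^2/s=O(\Lambda^{-2})$ for $r\le\Lambda$. By (5), a kick of length $\ell\le\Lambda$ changes the work by $-\mathcal I$, where
$$\mathcal I=\ell\big(\omega(a)+O(\Lambda^{-2})\bar\omega(a)\big).$$
In particular $|\mathcal I|/R\le1$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we obtain
$$\mathbb E_\ell[e^{-\mathcal I/R}\mathbf 1_{\ell\le\Lambda}]\le1-\frac{\omega(a)}R+O(\Lambda^{-2})\frac{\bar\omega(a)}R.$$
Kicks occur at rate $1+\chi(a)$, and between kicks the work grows at rate $\omega(a)$. Hence the expected relative growth rate of the killed process $e^{\mathcal W_t/R}$ is at most
$$\frac{-\chi(a)\omega(a)+O(\Lambda^{-2})\bar\omega(a)}R\le e^{-\Lambda/2},$$
by (6). Grönwall's inequality over total time $2\pi$ gives (4). ∎

Now consider a trajectory with exact initial refreshment:
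$$y_0\sim\rho,\quad v_0\sim\nu_{y_0},\quad y_{k+1}=y_k+2hv_k,\quad v_{k+1}=\texttt{Turn}(y_{k+1},-v_k).\tag{7}$$

**Corollary 3.4.** *Let $\rho$ be $e^B$-warm for $\pi_h$, with $B\le4R^2$. There are an event $\mathcal G$ of probability $1-\mathrm{negl}$ and a number $\mathcal E=\mathsf H(\rho)+\mathrm{negl}$ with the following property. Conditioned on $\mathcal G$, for every $k\le N$, the law of $(y_k,v_k)$ is supported on $\Omega$, is $e^{B+2\Lambda R}$-warm for $\Pi$, and has KL divergence at most $\mathcal E$ from $\Pi$.*

*Proof.* Let $\varrho=d\rho/d\pi_h$, and let $\mathcal W_k$ be the work of the first $k$ calls. By (3) and invariance under $\iota$, for $\varphi\ge0$,
$$\mathbb E[\varrho(y_0)^{-1}e^{-\mathcal W_k}\varphi(y_k,v_k)]\le\int\varphi\,d\Pi.\tag{8}$$
Consequently, for every measurable $A$,
$$\Pr[(y_k,v_k)\in A,\ \mathcal W_k\le\Lambda R]\le e^{B+\Lambda R}\Pi(A).\tag{9}$$
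Let $\mathcal A_k$ be the event that the first $k$ calls have inputs in $\Omega$ and are regular. Iterating (4) gives
$$\mathbb E[e^{\mathcal W_k/R}\mathbf 1_{\mathcal A_k}]\le1+\mathrm{negl}.\tag{10}$$

Let $\mathcal G$ require that all $N$ calls are regular, and that $\mathcal W_k\le\Lambda R$ and $(y_k,v_k)\in\Omega$ for all $k\le N$. Consider the first requirement to fail. An irregular call has negligible probability by Lemma 3.2, excessive work by (10), and an exit from $\Omega$ by (9) and Lemma 3.1. Thus $\Pr[\mathcal G]=1-\mathrm{negl}$, and (9) gives the warmness claim.

For bounded $\varphi$, apply (8) to $e^\varphi$ and use Jensen's inequality conditionally on $\mathcal G$:
$$\mathbb E[\varphi(y_k,v_k)\mid\mathcal G]-\log\int e^\varphi d\Pi\le\mathbb E[\log\varrho(y_0)+\mathcal W_k\mid\mathcal G]-\log\Pr[\mathcal G].$$
By (10) and Jensen, $\mathbb E[\mathcal W_k\mid\mathcal G]\le\mathrm{negl}$. Since $\mathbb E_\rho\log^2\varrho\le B^2+1$, Cauchy–Schwarz gives $\mathbb E[\log\varrho(y_0)\mid\mathcal G]\le\mathsf H(\rho)+\mathrm{negl}$. The supremum of the left side over $\varphi$ is the required KL divergence. ∎

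## 4 Mixing time bounds via second differences

We first contract entropy down to a small additive error, and then boost to error $\epsilon$.

### 4.1 Constant-accuracy mixing

We use two lemmas proved in Appendix B. The first converts Wasserstein estimates into entropy estimates.

**Lemma 4.1** (Regularization). *If $d\rho/d\pi_h$ is bounded, then for every law $\sigma$ and integer $m\ge1$,*
$$\mathsf H(\rho P^m)\le\mathsf H(\sigma)+W_2(\rho,\sigma)\sqrt{\frac{2\mathsf H(\rho)}{mh^2}}.$$

The second compares a forward and a backward trajectory step with one step of $P$.

**Lemma 4.2** (Second differences). *In the setting of Corollary 3.4, let $\rho_k$ be the law of $y_k$ given $\mathcal G$. If $1\le k\le N-1$ and $\mathsf H(\sigma)\le\mathcal E$, then*
$$\frac{W_2^2(\rho_{k+1},\sigma P)+W_2^2(\rho_{k-1},\sigma P)}2\le W_2^2(\rho_k,\sigma)+O(h^2)\big(\mathcal E-\mathsf H(\rho_k)+h^2\big).$$

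Together they give progress in every outer iteration.

**Proposition 4.3.** *Let $\rho$ be $e^B$-warm for $\pi_h$, with $B\le4R^2$. There is an $e^{B+2\Lambda R}$-warm law $\rho'$ such that $\|\rho\mathcal T-\rho'\|_{\rm TV}\le\mathrm{negl}$ and*
$$\mathsf H(\rho')\le\min\big\{\mathsf H(\rho)+\mathrm{negl},\ (1-\Lambda^{-2})\mathsf H(\rho)+2h^2\big\}.$$

*Proof.* Take $\rho'=\frac1N\sum_{k=0}^{N-1}\rho_kP$. The warmness and total variation claims follow from Corollary 3.4 and Lemma 2.2.

Set $\rho_k=\pi_h$ for integers $k\notin\{0,\dots,N\}$, and define
$$U_k=\mathcal E-\mathsf H(\rho_kP)\in[0,\mathcal E],\qquad \bar U=\frac1N\sum_{k=0}^{N-1}U_k.$$
Data processing gives $\mathcal E-\mathsf H(\rho_k)\le U_k$. Convexity gives $\mathsf H(\rho')\le\mathcal E-\bar U$, which proves the first entropy bound. It remains to bound $\bar U$ from below.

Let $(S_i)$ be a simple random walk with $S_0$ uniform on $\{N/3,\dots,2N/3-1\}$. Then $\Pr[S_i=k]\le3/N$ for every $k$. For $i\le2^{J+1}$, Hoeffding's inequality gives $\Pr[S_i\notin\{1,\dots,N-1\}]\le2e^{-\Lambda/4}$. Hence
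$$\mathbb EU_{S_i}\le3\bar U+\mathrm{negl}.\tag{11}$$

Fix $t+m\le2^{J+1}$. For $i=0,\dots,m-1$, condition on the walk up to time $t+i$ and apply Lemma 4.2 with $k=S_{t+i}$ and $\sigma=\rho_{S_t}P^i$. If $k\notin\{1,\dots,N-1\}$, use instead that two laws with $\mathsf H\le\mathcal E$ have squared distance at most $16\kappa\mathcal E$. That case contributes negligibly. Summing over $i$ gives
$$\mathbb E\,W_2^2(\rho_{S_{t+m}},\rho_{S_t}P^m)\le O(mh^2)(\bar U+h^2).\tag{12}$$

For $0\le j\le J$, set
$$t_j=2^{J+1}-2^{j+1},\qquad A_j=\mathbb E\,\mathsf H(\rho_{S_{t_j}}P^{2^j}).$$
Apply Lemma 4.1 to $\rho_{S_{t_{j-1}}}$, with $\sigma=\rho_{S_{t_j}}P^{2^j}$ and $m=2^{j-1}$. Since $t_{j-1}=t_j+2^j$, (12) gives
$$A_{j-1}\le A_j+O\Big(\sqrt{\mathcal E(\bar U+h^2)}\Big).$$
Lemma 4.1 with $\sigma=\pi_h$, together with Fact 2.1, gives $A_J\le\mathcal E\sqrt{8\kappa/(2^Jh^2)}\le\mathcal E/2$. At the other end, (11) gives $A_0\ge\mathcal E-3\bar U-\mathrm{negl}$. Therefore
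$$\mathcal E/2\le3\bar U+\mathrm{negl}+O(J)\sqrt{\mathcal E(\bar U+h^2)}.$$
It follows that $\mathcal E\le O(J^2)(\bar U+h^2)\le\Lambda^2(\bar U+h^2)$ for large $C_0$. Substituting into $\mathsf H(\rho')\le\mathcal E-\bar U$ completes the proof. ∎

### 4.2 High-accuracy mixing

The reduction in [LST20] observes that the positive and negative parts of the error are warm after normalization. We adapt it to our approximately invariant kernel.

**Theorem 4.4** (Main theorem). *Let $f:\mathbb R^d\to\mathbb R$ be $L$-smooth and $\mu$-strongly convex with minimizer $x^*$. Let $\kappa=L/\mu$ and $\epsilon\in(0,1)$. There is an algorithm, initialized from $\mathcal N(x^*,L^{-1}I_d)$, whose output is within $\epsilon$ of $\pi^*\propto e^{-f}$ in total variation. On every run it makes*
$$O\Big(\sqrt\kappa\,d^{1/4}\log^9\frac{e\kappa d}\epsilon\Big)$$
*queries to $f$ and $\nabla f$.*

*Proof.* Run Algorithm 1. The law of $x_0$ is $\kappa^{d/2}$-warm for $\pi^*$ [LST20, Lemma 4.1]. Convolving both laws shows that the initial $y$ is $e^{R^2}$-warm for $\pi_h$.

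Let $\mathcal B=\mathcal T^{\Lambda^3}$, so that the algorithm applies $\mathcal B$ exactly $\Lambda$ times. Since $\Lambda^4\cdot2\Lambda R\le R^2$, iterating Proposition 4.3 and using Pinsker's inequality gives three facts.

1. After each block, the law of $y$ is within $\mathrm{negl}$ of an $e^{2R^2}$-warm law.
2. We have $\|\pi_h\mathcal B-\pi_h\|_{\rm TV}\le\mathrm{negl}$.
3. Every $e^{3R^2}$-warm $\sigma$ satisfies $\|\sigma\mathcal B-\pi_h\|_{\rm TV}\le1/8$. Indeed, $\sigma\mathcal B$ is within $\mathrm{negl}$ of a law with $\mathsf H\le3R^2e^{-\Lambda}+2h^2\Lambda^2\le1/100$.

Let $\tau_j$ be the total variation error after $j$ blocks. Let $\rho$ be the corresponding warm law from the first fact, and put $\tau=\|\rho-\pi_h\|_{\rm TV}$.

If $\tau\ge\epsilon/4$, write $\rho-\pi_h=\tau(\sigma_+-\sigma_-)$ with probability laws $\sigma_+\le\rho/\tau$ and $\sigma_-\le\pi_h/\tau$. Both are $e^{3R^2}$-warm, so $\|\rho\mathcal B-\pi_h\mathcal B\|_{\rm TV}\le\tau/4$. If $\tau<\epsilon/4$, this distance is at most $\epsilon/4$ by data processing. Thus
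$$\tau_{j+1}\le\tfrac14\max\{\tau_j,\epsilon\}+\mathrm{negl},$$
and $\tau_\Lambda\le\epsilon/2$. By Lemmas 2.2 and 3.1, the last step of Algorithm 1 maps $\pi_h$ to within $\mathrm{negl}$ of $\pi^*$.

The total number of rings is dominated by a Poisson variable of mean $4\pi N\Lambda^4$. Halt and return $x^*$ if it exceeds twice this value. This changes the output law negligibly, so the error remains below $\epsilon$. Each refreshment costs $O(\Lambda)\le O(N)$ queries. The total is therefore always $O(N\Lambda^4)=O(\sqrt\kappa\,d^{1/4}\Lambda^{17/2})$. ∎

## A Subroutine estimates

*Proof of Lemma 2.2.* By (1), $|\nabla F_y(u)|\le h^2(|u|+h|g(y)|)\le h^2(|u|+R)$. Fact 2.1 then gives $W_2^2(\gamma,\bar\nu_y)\le\mathbb E_\gamma|\nabla F_y|^2\le1$.

Let $\tilde F$ be $F_y$ composed with projection onto the ball of radius $R$. It is $O(\Lambda^{-2})$-Lipschitz, so its means under $\gamma$ and $\bar\nu_y$ differ by $O(\Lambda^{-2})$. Both laws have $\mathbb E|u|\le\sqrt d+1$. By concentration, both give mass $1-\mathrm{negl}$ to
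$$A=\{u:|u|\le R,\ |\tilde F(u)-\mathbb E_\gamma\tilde F|\le1/4\}.$$
Condition on $u_0,\dots,u_\Lambda\in A$. Each acceptance probability then equals $\frac12e^{F_y(u_0)-F_y(u_i)}\in[0.3,1]$. Some proposal is accepted except with probability at most $0.7^\Lambda$. The accepted proposal has law $\bar\nu_y$ conditioned on $A$. ∎

*Proof of Lemma 3.2.* Let $S$ be the sum of the lengths drawn. It is compound Poisson, with $\mathbb Ee^{S/2}=e^{4\pi}$. Together with Gaussian concentration, this shows that the call is regular with probability $1-\mathrm{negl}$.

Let $M$ be $R$ plus the sum of the norms of the five Gaussian vectors. Since $|u|\le6R$, all free values have norm $O(M)$. By Lemma 2.2, each $b_j$ or $\delta$ has norm $O(h^2)(M+\mathsf D')$, where $\mathsf D'$ is the running value of $\mathsf D$. Thus each new term multiplies $M+\mathsf D'$ by at most $1+O(h^2)$ or $1+O(h^2\ell)$. It follows that
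$$\mathsf D\le M\big(e^{O(h^2)(1+S)}-1\big),$$
and the same holds for the running values. The variables $M$ and $S$ are independent, which gives $\|\mathsf D\|_{L^4}=O(h^2R)$. The other claims follow from $M\le6R$ and $S\le\Lambda$. ∎

The next lemma describes the mean force. Its third part is the reason for the random split in $\texttt{Turn}$.

**Lemma A.1** (Mean force). *Let $(y,v)\in\Omega$, $u=v+hg(y)$ and $v^+=\texttt{Turn}(y,v)$. There are random points $X,Y$ and a random scalar $A\in[-\theta,\theta]$ with the following properties.*

1. *$\mathbb E[v+v^+]=-2h\,\mathbb E[(1+A)g(X)-Ag(Y)]$.*
2. *Each of $X,Y$ is within $L^2$ distance $h$ of a variable $\hat y+h(\beta u+\sqrt{1-\beta^2}\,\zeta)$. Here $\zeta\sim\gamma$ is independent of $\beta\in[-1,1]$, whose law does not depend on $(y,v)$.*
3. *For measurable $D:\mathbb R^d\to[0,1]$, we have $\mathbb E[(1+A)D(X)-AD(Y)]\ge-\mathrm{negl}$.*

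*Proof.* Evaluating $\nabla G_j$ queries $g$ at one point. Let $X_{j,t}$ be that point for the value of $w$ at time $t$ of stage $j$, and let $Y_j$ be that point for the reference draw $\xi$. Given $\alpha$, choose $(j,t)$ independently of the call, with density $\frac12r_j^2\sin t$ on $\{1,2\}\times[0,\pi]$. Set $X=X_{j,t}$, $Y=Y_j$ and $A=\chi(a_{j,t})$.

*Part 1.* Solving the flow in stage $j$ gives
$$w_j+w_j'=-2b_j-\sum_{\text{kicks }i}\ell_i\delta_i\sin t_i.$$
Kicks have rate $1+\chi(a_t)$ and mean length one. Given $\alpha$, the expectation of this expression is therefore
$$-\int_0^\pi\mathbb E\big[(1+\chi(a_t))\nabla G_j(w_t)-\chi(a_t)b_j\big]\sin t\,dt.$$
Now use (1) and $v+v^+=\sum_jr_j(w_j+w_j')-2hg(y)$. The terms involving $g(y)$ cancel because $r_1^2+r_2^2=1$.

*Part 2.* Given $(\alpha,j,t)$, each free argument of $\nabla F_y$ is a linear combination of $u$ and independent standard Gaussians, with a unit coefficient vector. The coefficient $\beta$ of $u$ is as follows.

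| Point | $X_{1,t}$ | $X_{2,t}$ | $Y_1$ | $Y_2$ |
|---|---|---|---|---|
| $\beta$ | $\alpha+r_1^2\cos t$ | $\alpha-1+r_2^2\cos t$ | $\alpha$ | $\alpha-1$ |

The actual points differ from the free ones by at most $h\mathsf D$. Apply Lemma 3.2.

*Part 3.* We use a Gaussian shift bound. Suppose $\zeta\sim\gamma$ is independent of $(m,m')$, that $r\ge1/2$, and that $|m-m'|=O(1/\Lambda)$ except with negligible probability. Then every $[0,1]$-valued $\varphi$ satisfies
$$\mathbb E\varphi(m+r\zeta)\le2\,\mathbb E\varphi(m'+r\zeta)+\mathrm{negl}.\tag{13}$$
Indeed, for such $m,m'$, the likelihood ratio of the two Gaussians exceeds $2$ with probability $e^{-\Omega(\Lambda^2)}$.

Define
$$\Gamma(\beta)=\mathbb ED\big(\hat y+h(\beta u+\sqrt{1-\beta^2}\,\zeta)\big),\qquad \bar\Gamma=\int_{0.4\le|\beta|\le0.6}\Gamma(\beta)\,d\beta.$$
The argument defining $Y_j$ contains the independent Gaussian $r_j\xi$. By Lemma 3.2, (13) compares it with its free value. Since $r_j^2\le0.6$ and $\alpha$ has density $5$,
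$$\mathbb ED(Y)\le6\bar\Gamma+\mathrm{negl}.$$

Next fix $\alpha$, $j$ and $t\in[\pi/3,2\pi/3]$. The clock of stage $j$ has not rung by time $t$ with probability at least $e^{-4\pi/3}>1/66$, independently of the Gaussian draws. On that event, the argument defining $X_{j,t}$ is $m+(r_j\sin t)p$. Here $p$ is the initial momentum of the stage, $m$ is independent of $p$, and $r_j\sin t\ge1/2$. Lemma 3.2 and (13) give
$$\mathbb E[D(X_{j,t})\mid\alpha]\ge\Gamma(\beta)/132-\mathrm{negl}.$$
As $t$ ranges over this interval, $\beta$ covers $[0.4,0.6]$ for $j=1$ and $[-0.6,-0.4]$ for $j=2$. Also $\frac12r_j^2\sin t\,dt=\frac12|d\beta|$. Hence
$$\mathbb ED(X)\ge\bar\Gamma/264-\mathrm{negl}.$$
The claim follows from $|A|\le\theta$ and $(1-\theta)/264\ge6\theta$. ∎

## B Mixing time proofs

### B.1 Comparing two centers

Fix $y,y'$ and put $\Delta=y-y'$. Let $v'\sim\nu_{y'}$ and $z=y'+hv'$. Define
$$\Psi^2=\mathbb E|g(z+\Delta)-g(z)|^2,\qquad \phi(x)=f(x)-f(x-\Delta),\qquad \bar\phi=\mathbb E\phi(z+\Delta).$$

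**Lemma B.1.** *The following hold.*

1. *$\mathbb Ev'=-h\,\mathbb Eg(z)$ and $W_2(\nu_y,\nu_{y'})\le h\Psi$.*
2. *The function $D(x)=\langle\Delta,g(x)\rangle-\phi(x)$ takes values in $[0,|\Delta|^2/2]$.*
3. *$\bar\phi\ge\langle\Delta,\mathbb Eg(z)\rangle+\Psi^2/2$.*
4. *If the laws of $Z$ and $z+\Delta$ are within $W_2$ distance $r$, then*
$$|\mathbb E\phi(Z)-\bar\phi|\le\Psi r+r^2/2,\qquad \mathbb E|\phi(Z)-\bar\phi|\le h\Psi+\Psi r+r^2/2.$$

*Proof.* Part 1 follows from integration by parts and Fact 2.1, since $I(\nu_{y'}\|\nu_y)=h^2\Psi^2$. Parts 2 and 3 follow from the standard bounds for a convex $1$-smooth function:
$$\tfrac12|g(x)-g(x')|^2\le f(x)-f(x')-\langle g(x'),x-x'\rangle\le\tfrac12|x-x'|^2.$$
These also give $|\phi(x)-\phi(x')|\le|\nabla\phi(x')||x-x'|+\frac12|x-x'|^2$. Apply this to an optimal coupling of $Z$ and $z+\Delta$, noting that $\mathbb E|\nabla\phi(z+\Delta)|^2=\Psi^2$. For the last inequality, also use $\mathrm{Var}\,\phi(z+\Delta)\le h^2\Psi^2$, from Fact 2.1. ∎

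### B.2 Proof of Lemma 4.1

We combine Wasserstein contraction with entropy dissipation, as in the analysis of the proximal sampler in [CCSW22].

First, $P$ is nonexpansive in $W_2$. Couple $v\sim\nu_y$ and $v'\sim\nu_{y'}$ optimally. Lemma B.1, with $Z=y+hv$ and $r=h^2\Psi$, gives
$$\langle\Delta,\mathbb Eg(Z)-\mathbb Eg(z)\rangle\ge(\tfrac12-h^2-\tfrac12h^4)\Psi^2\ge\Psi^2/4.$$
Therefore $\mathbb E|\Delta+2h(v-v')|^2\le|\Delta|^2-h^2\Psi^2+4h^4\Psi^2\le|\Delta|^2$. Integrating over a coupling of the starting points proves nonexpansiveness.

Next we show that
$$I(\rho P\|\pi_h)\le\frac2{h^2}\big(\mathsf H(\rho)-\mathsf H(\rho P)\big).\tag{14}$$
Let $\varrho=d\rho/d\pi_h$. By reversibility, $\rho P$ has relative density $P\varrho$, where
$$P(y,dy')\propto\exp\Big(-f\Big(\frac{y+y'}2\Big)-\frac{|y-y'|^2}{8h^2}\Big)dy'.$$
Set $\tilde\nu_y(dv)\propto\varrho(y+2hv)\nu_y(dv)$. Differentiating under the integral gives
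$$\nabla\log P\varrho(y)=\int\Big(\frac v{2h}-\frac{g(y+hv)}2\Big)(\tilde\nu_y-\nu_y)(dv).$$
The integrand is $h^{-1}$-Lipschitz in $v$. By Fact 2.1, the squared norm is at most $2h^{-2}\mathrm{KL}(\tilde\nu_y\|\nu_y)$.

The joint law $\varrho(y+2hv)\Pi(dy,dv)$ has marginal $\rho P$, conditionals $\tilde\nu_y$, and KL divergence $\mathsf H(\rho)$ from $\Pi$. The chain rule now gives (14).

Summing (14) along the chain shows that some $j\in\{1,\dots,m\}$ satisfies $I(\rho P^j\|\pi_h)\le2\mathsf H(\rho)/(mh^2)$. Apply HWI to $\rho P^j$ and $\sigma P^j$, and then use nonexpansiveness and data processing. ∎

### B.3 Proof of Lemma 4.2

Work under the law conditioned on $\mathcal G$. Write $y=y_k$, $v^-=-v_{k-1}$ and $v^+=v_k$, so that $y_{k\pm1}=y+2hv^\pm$. Both $(y,v^\pm)$ lie in $\Omega$ and have KL divergence at most $\mathcal E$ from $\Pi$.

Let $e_\pm(y)$ be the $W_2$ distance from the conditional law of $v^\pm$ given $y$ to $\nu_y$. Fact 2.1 and the chain rule give
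$$\mathbb Ee_\pm^2\le2\big(\mathcal E-\mathsf H(\rho_k)\big).\tag{15}$$

Couple $y'\sim\sigma$ optimally with $y$, conditionally independently of the trajectory given $y$. Use the notation of Lemma B.1 for each pair $(y,y')$, and note that $\mathbb E|\Delta|^2\le16\kappa\mathcal E$. Given $(y,y')$, couple each of $v^\pm$ optimally with its own draw from $\nu_{y'}$. These couplings have $L^2$ cost at most $e_\pm+h\Psi$. Expanding squares gives
$$\begin{aligned}
&W_2^2(\rho_{k+1},\sigma P)+W_2^2(\rho_{k-1},\sigma P)-2W_2^2(\rho_k,\sigma)\\
&\qquad\le4h\,\mathbb E\langle\Delta,v^++v^-+2hg(z)\rangle+8h^2\,\mathbb E(e_+^2+e_-^2)+16h^4\,\mathbb E\Psi^2.
\end{aligned}\tag{16}$$

In the inner product, we may replace $v^+$ by an unconditioned call $\tilde v=\texttt{Turn}(y,v^-)$ at negligible cost. Indeed, the laws of $(y,v^-,v^+)$ and $(y,v^-,\tilde v)$ have the same $(y,v^-)$-marginal. They are within $\mathrm{negl}$ in total variation, because $\Pr[\mathcal G]=1-\mathrm{negl}$. Both velocities have $L^4$ norm $O(R)$, by Lemma 3.2. A maximal coupling given $(y,v^-)$ therefore has $\|v^+-\tilde v\|_{L^2}\le\mathrm{negl}$.

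Now condition on $(y,y')$ and apply Lemma A.1, averaging over $v^-$. We obtain
$$\mathbb E[v^-+\tilde v]=-2h\bar g,\qquad \bar g=\mathbb E[(1+A)g(X)-Ag(Y)].$$
By Lemma 2.2, the law of $u=v^-+hg(y)$ is within $W_2$ distance $e_-+1$ of $\gamma$. The same then holds for $\beta u+\sqrt{1-\beta^2}\,\zeta$. Lemmas A.1(2), 2.2 and B.1(1) show that the laws of $X$ and $Y$ are each within
$$r=h(e_-+3+h\Psi)$$
of the law of $z+\Delta$. By Lemma B.1(4) and the AM–GM inequality, for $Z\in\{X,Y\}$,
$$\mathbb E|\phi(Z)-\bar\phi|\le\Psi^2/8+O(h^2)(1+e_-^2).$$

Split $\langle\Delta,g\rangle=\phi+D$. By Lemmas B.1(2) and A.1(3), the contribution of $D$ to $\langle\Delta,\bar g\rangle$ is at least $-\mathrm{negl}\cdot|\Delta|^2$. The weights $1+A$ and $-A$ sum to one, and $|A|\le\theta$. Hence Lemma B.1(3) gives
$$\begin{aligned}
\langle\Delta,\bar g\rangle&\ge\bar\phi-\Psi^2/4-O(h^2)(1+e_-^2)-\mathrm{negl}\cdot|\Delta|^2\\
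&\ge\langle\Delta,\mathbb Eg(z)\rangle+\Psi^2/4-O(h^2)(1+e_-^2)-\mathrm{negl}\cdot|\Delta|^2.
\end{aligned}$$
After averaging over $(y,y')$, the right side of (16) is at most
$$(-2h^2+16h^4)\,\mathbb E\Psi^2+O(h^2)\,\mathbb E(e_+^2+e_-^2+h^2)+\mathrm{negl}.$$
The first term is nonpositive and the last is at most $h^4$. Applying (15) completes the proof. ∎
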